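\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\DRM}{\texttt{DRM}}
\newcommand{\IDRM}{\texttt{IDRM}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Short Proof of the Guarantee for Distributed Attack-Robust Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the planning of robot teams whose sensors can be disabled by an attacker. The algorithm \textit{Distributed Robust Maximization} (\DRM) of Zhou, Tzoumas, Pappas, and Tokekar splits such a team into cliques that plan independently. Their main theorem states that, after a worst-case attack, \DRM{} retains a fraction $(1-\nu_f)/2$ of the optimal value, where $\nu_f$ is the curvature of the objective. We give a short, self-contained proof. It ranks the whole team once and applies one submodular inequality, with no clique-by-clique accounting and no appeal to an earlier approximation theorem. A few more lines improve the factor to $(1-\nu_f)/(1+\nu_f)$. Both bounds hold for every attack, even against a planner that knows the attack in advance, and both extend to the variant \IDRM.
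\end{abstract}

\section{Introduction}

Robot teams often have to commit to a plan before learning which of their sensors will work. Two examples are:
\begin{itemize}
\item \textit{Target tracking}: choose trajectories that cover many targets, although some cameras will be blocked;
\item \textit{Exploration}: choose viewpoints that reveal a large area, although some sensors will fail.
\end{itemize}
The objective in such tasks is monotone and submodular. In a large team, moreover, each robot can coordinate only with those nearby.

Zhou, Tzoumas, Pappas, and Tokekar~\cite{drm} proposed \DRM{} for this setting. In each clique of the communication graph, a few robots serve as \textit{baits} and the others choose greedily. The main result of that paper, \cite[Theorem~2]{drm}, is the approximation factor $(1-\nu_f)/2$ against any given number $\alpha$ of attacks. Our goal is to derive this result directly from the definitions.

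\textbf{Related work.} Without attacks, the greedy algorithm achieves the factor $1/2$~\cite{fisher}, and $1/(1+\kappa_f)$ when the total curvature is $\kappa_f$~\cite{conforti}. The underlying argument charges the marginal gain of each optimal action to a greedy action. It was adapted to agents that see only some earlier decisions in~\cite{gharesifard,grimsman}, and combined with curvature in that setting in~\cite{biggs}. We use the same charging.

Baits, and the use of curvature to reduce their analysis to sums of single-action values, are due to Tzoumas et al.~\cite{tzoumas17,tzoumas18}. Their centralized factor under a matroid constraint is at least $(1-\kappa_f)/(1+\kappa_f)$. The method was applied to target tracking in~\cite{tracking}, and~\cite{liu} reproduces the centralized solution by multi-hop communication. Later analyses of related models~\cite{kumar,hwang}, like that of~\cite{drm}, trade surviving baits for attacked greedy actions. Corah~\cite{corah} gave a simple bound for a different, myopic algorithm in which every robot acts as a bait. The proof of its factor $1-\nu_f$ in~\cite[Appendix~C]{drm} ranks the whole team, as we do. However, it needs every robot to take its individually best action, so it does not apply to \DRM.

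\textbf{Contributions.} We make the following contributions.

\smallskip
A.~We reprove \cite[Theorem~2]{drm} (Theorem~\ref{thm:main}). Call the value of a robot's chosen action, taken alone, its \textit{weight}. The proof consists of two observations:
\begin{itemize}
\item \textit{Ranking}: the greedy robots of all cliques together weigh no more than the survivors of any attack.
\item \textit{Charging}: given the greedy actions of all cliques, no action of any robot adds more than that robot's weight.
\end{itemize}
So no plan for the survivors is worth more than twice their weight, while their actual plan is worth at least $1-\nu_f$ times their weight.

\smallskip
B.~We improve the factor to $(1-\nu_f)/(1+\nu_f)$ (Theorem~\ref{thm:improved}), and extend both bounds to variants with fewer baits (Corollary~\ref{cor:variants}). The proof of Theorem~\ref{thm:main} uses neither result.

\smallskip
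\textbf{Comparison with the original proof.} The only earlier proof we know is that of the authors of \DRM~\cite[Appendix~B]{drm}. It divides each clique into attacked and surviving baits and attacked and surviving greedy robots. A counting argument then splits the surviving baits again, so that one part can replace the attacked greedy robots. An eleven-step chain follows, which invokes the greedy theorem of~\cite{fisher} in each clique and two facts from~\cite{tzoumas18}. Our proof has none of these subdivisions. It treats all survivors alike, whether bait or greedy, and never asks where the attacks fall.

\section{Problem Formulation}

We recall the setting of~\cite{drm}.

\paragraph{Robots and actions} The team $\cR$ has $N$ robots. Robot $i$ has a finite non-empty action set $\cX_i$. These sets are disjoint, and their union is $\cX$. An \textit{assignment} is a set $\cS=\{s_i:i\in\cR\}$ with $s_i\in\cX_i$, and $\cI$ denotes the collection of assignments. For $\cW\subseteq\cR$, we write $\cS(\cW)\triangleq\{s_i:i\in\cW\}$.

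\paragraph{Objective function} The function $f:2^{\cX}\to\mathbb{R}$ is non-decreasing and submodular, with $f(\emptyset)=0$.\footnote{The normalization is explicit in~\cite{tracking} and implicit in~\cite{drm}.} Write $f(x)\triangleq f(\{x\})$ and $f(x\mid\cZ)\triangleq f(\cZ\cup\{x\})-f(\cZ)$. The assumptions say that $f(x\mid\cZ)$ is non-negative and does not increase as $\cZ$ grows. Adding the elements of $\cY$ to $\cZ$ one at a time therefore gives
\begin{equation}\label{eq:sub}
f(\cY)\le f(\cY\cup\cZ)\le f(\cZ)+\sum_{y\in\cY}f(y\mid\cZ).
\end{equation}
In particular, $f(\cY)\le\sum_{y\in\cY}f(y)$.

\paragraph{Attacks} The attacker sees the assignment and deletes the actions of at most $\alpha$ robots. The integer $\alpha$, with $0\le\alpha\le N$, is known to the team.

\begin{problem}[Attack-robust planning~\cite{drm}]\label{prob}
Using only communication between neighboring robots, find an assignment that approximates
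\[
f^\star\triangleq\max_{\cS\in\cI}\ \min_{\cA\subseteq\cS,\ |\cA|\le\alpha}f(\cS\setminus\cA).
\]
\end{problem}

We denote by $\cA^\star(\cS)$ a set that attains the inner minimum.

\section{The Distributed Algorithm \DRM}\label{sec:alg}

\DRM{} has two steps~\cite[Algorithm~1]{drm}.

\subsection{Clique partition (Step 1)}

The robots partition themselves into cliques $\cC_1,\ldots,\cC_K$ of the communication graph. Our results hold for every partition, so the way it is found plays no role.

\subsection{Optimization within each clique (Step 2)}

Each clique $\cC_k$ selects actions one at a time, always among the actions of its robots that have none yet. It proceeds in two phases.
\begin{itemize}
\item \textit{Bait phase}: for the first $\min(\alpha,|\cC_k|)$ selections, take an action $x$ maximizing $f(x)$.
\item \textit{Greedy phase}: for each remaining selection, take an action $x$ maximizing $f(x\mid\cQ)$, where $\cQ$ is the set of actions taken so far in this clique's greedy phase.
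\end{itemize}

Every robot receives exactly one action, so the output is an assignment. From now on, $\cS=\{s_i:i\in\cR\}$ denotes this output, and $\cG$ the set of greedy robots of all cliques. Let $\cQ_i\subseteq\cS(\cG)$ be the set of greedy actions selected before $s_i$ in robot $i$'s clique. For a bait, $\cQ_i=\emptyset$. The selection rules give two properties:
\begin{itemize}
\item[(P1)] For each $j\in\cG$, at least $\alpha$ baits $i$ have $f(s_i)\ge f(s_j)$.
\item[(P2)] For each $i\in\cR$, the action $s_i$ maximizes $f(x\mid\cQ_i)$ over $x\in\cX_i$.
\end{itemize}
For (P1), note that a clique containing a greedy robot $j$ has $\alpha$ baits, and that $s_j$ was available when each was selected.

\section{Performance Analysis of \DRM}

We first recall the notion of curvature, and then state the guarantee.

\subsection{Curvature}

\begin{definition}[Curvature~\cite{conforti,tracking}]
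The curvature of $f$ over the assignments is
\[
\nu_f\triangleq1-\min_{\cY\in\cI}\ \min_{x\in\cY}\frac{f(x\mid\cY\setminus\{x\})}{f(x)}\in[0,1].
\]
\end{definition}

As in~\cite{drm}, we take $f(x)>0$ for all $x$; actions of value zero can simply be left out of the minimum. Enlarging $\cI$ in the definition can only increase $\nu_f$. Our bounds thus remain true for any larger collection, including $2^{\cX}$, which gives the total curvature $\kappa_f$.

If $x\notin\cZ$ and $\cZ\cup\{x\}$ is contained in an assignment, then submodularity and the definition give
\begin{equation}\label{eq:curv}
f(x\mid\cZ)\ge(1-\nu_f)f(x).
\end{equation}
Building a subset $\cY$ of an assignment one action at a time, we obtain
\begin{equation}\label{eq:curvsum}
f(\cY)\ge(1-\nu_f)\sum_{y\in\cY}f(y).
\end{equation}

\subsection{Approximation performance}

\begin{theorem}[Approximation performance of \DRM]\label{thm:main}
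For every set of survivors $\cW\subseteq\cR$ with $|\cW|\ge N-\alpha$, and every assignment $\cO$, the output of \DRM{} satisfies
\begin{equation}\label{eq:each}
f(\cS(\cW))\ge\frac{1-\nu_f}{2}\,f(\cO(\cW)).
\end{equation}
In particular,
\begin{equation}\label{eq:main}
f(\cS\setminus\cA^\star(\cS))\ge\frac{1-\nu_f}{2}\,f^\star.
\end{equation}
\end{theorem}

The proof is in Appendix~A. Ineq.~\eqref{eq:main} is \cite[Theorem~2]{drm}. The original argument also passes through a comparison of the form~\eqref{eq:each}, for the worst-case attack and an optimal solution of Problem~\ref{prob}. Here $\cO$ is arbitrary, so it may be chosen with knowledge of $\cW$.

\section{Improved Guarantees}

\subsection{Improved approximation factor}

The factor in Theorem~\ref{thm:main} is $1/2$ even when $f$ is additive. Inserting the greedy actions one at a time, instead of all at once, removes this loss.

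\begin{theorem}[Improved performance bound]\label{thm:improved}
Ineqs.~\eqref{eq:each} and~\eqref{eq:main} hold with $(1-\nu_f)/(1+\nu_f)$ in place of $(1-\nu_f)/2$.
\end{theorem}

The proof is in Appendix~B. Since $\nu_f\le\kappa_f$, \DRM{} attains the centralized factor $(1-\kappa_f)/(1+\kappa_f)$ of~\cite{tzoumas18} on every communication graph.

\subsection{Performance with fewer baits}

Two ways of reducing the number of baits are considered in~\cite{drm}.

The first is the algorithm \IDRM. Order the robots by decreasing $m_i\triangleq\max_{x\in\cX_i}f(x)$, with ties broken by one fixed rule that is also used in the bait phase. Among its first $\min(\alpha,|\cC_k|)$ robots, clique $\cC_k$ counts those that are also among the first $\alpha$ of their own 3-hop neighborhood. It then runs Step~2 with that many baits.

The second uses prior knowledge that clique $\cC_k$ will lose at most $\alpha_k$ robots. The clique then runs Step~2 with $\min(\alpha_k,|\cC_k|)$ baits.

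\begin{corollary}[Variants of \DRM]\label{cor:variants}
Theorems~\ref{thm:main} and~\ref{thm:improved} hold for \IDRM. For the variant with prior knowledge,
\[
f(\cS(\cW))\ge\frac{1-\nu_f}{1+\nu_f}\,\max_{\cO\in\cI}f(\cO(\cW))
\]
whenever $|\cC_k\setminus\cW|\le\alpha_k$ for all $k$. The maximum is at least $f^\star$ if $|\cW|\ge N-\alpha$.
\end{corollary}

The proof is in Appendix~C.

\begin{remark}\label{rem:prior}
The attack has to respect the prior knowledge. The condition $\sum_k\alpha_k\ge\alpha$, mentioned in~\cite[Section~III-B]{drm}, does not by itself imply~\eqref{eq:main}. Appendix~D gives an example.
\end{remark}

\section{Conclusion}

We derived the guarantee of \DRM{} from two properties of its output: each greedy robot is outranked by $\alpha$ baits, and each robot responds optimally to some set of greedy actions. We also raised the factor to $(1-\nu_f)/(1+\nu_f)$. We have not shown that this factor is tight, and leave the exact worst-case ratio of \DRM{} for future work.

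\section*{Appendix}
\setcounter{subsection}{0}

For $\mathcal{U}\subseteq\cR$, let $w(\mathcal{U})\triangleq\sum_{i\in\mathcal{U}}f(s_i)$. Write $\cO=\{o_i:i\in\cR\}$ with $o_i\in\cX_i$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Rank all robots by decreasing weight $f(s_i)$, placing baits first among ties. By (P1), none of the first $\alpha$ robots is greedy. So $w(\cG)$ is at most the sum of the $N-\alpha$ smallest weights. Since $|\cW|\ge N-\alpha$, it follows that
\begin{equation}\label{eq:rank}
w(\cG)\le w(\cW).
\end{equation}
Next, for every robot $i$,
\begin{equation}\label{eq:charge}
f(o_i\mid\cS(\cG))\le f(o_i\mid\cQ_i)\le f(s_i\mid\cQ_i)\le f(s_i),
\end{equation}
where the middle step is (P2) and the outer steps are submodularity. Hence, by~\eqref{eq:sub}, \eqref{eq:charge}, and~\eqref{eq:rank},
\begin{align*}
f(\cO(\cW))&\le f(\cS(\cG))+\sum_{i\in\cW}f(o_i\mid\cS(\cG))\\
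&\le w(\cG)+w(\cW)\le2\,w(\cW).
\end{align*}
As $f(\cS(\cW))\ge(1-\nu_f)\,w(\cW)$ by~\eqref{eq:curvsum}, this proves~\eqref{eq:each}.

For~\eqref{eq:main}, let $\cW$ be the survivors of $\cA^\star(\cS)$, and let $\cO$ be optimal for Problem~\ref{prob}. Then $f(\cO(\cW))\ge f^\star$, because $\cO(\cW)$ omits at most $\alpha$ actions of $\cO$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:improved}}

We interpolate between two solutions, a device familiar from~\cite{buchbinder,ward}. It keeps every set inside an assignment, where~\eqref{eq:curv} applies. An attack-free inequality similar to~\eqref{eq:sharp} below, with curvature taken over all subsets, appears in~\cite[Appendix~B]{biggs}.

\begin{proof}
Start from the set $\cO(\cW)$. Visit the robots clique by clique, in the order in which they received their actions. At robot $i$, first delete $o_i$ if $i\in\cW$, and then insert $s_i$ if $i\in\cG$. The final set is $\cS(\cG)$.

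When robot $i$ is visited, let $\cZ_i$ be the part of the current set that belongs to the other robots. It contains $\cQ_i$ and has at most one action per robot. A deletion lowers $f$ by
\[
f(o_i\mid\cZ_i)\le f(o_i\mid\cQ_i)\le f(s_i),
\]
as in~\eqref{eq:charge}. An insertion raises $f$ by $f(s_i\mid\cZ_i)\ge(1-\nu_f)f(s_i)$, by~\eqref{eq:curv}. Summing over the robots,
\[
f(\cO(\cW))-w(\cW)+(1-\nu_f)\,w(\cG)\le f(\cS(\cG))\le w(\cG).
\]
Rearranging and using~\eqref{eq:rank},
\begin{equation}\label{eq:sharp}
f(\cO(\cW))\le w(\cW)+\nu_f\,w(\cG)\le(1+\nu_f)\,w(\cW).
\end{equation}
We conclude with~\eqref{eq:curvsum}, as in Appendix~A.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:variants}}

\begin{proof}
The bounds on $f(\cO(\cW))$ above use only (P2) and~\eqref{eq:rank}. Property (P2) holds for any number of baits, so it remains to check~\eqref{eq:rank}.

For \IDRM, let $\cT$ be the first $\alpha$ robots of the team in the order by $m_i$. A robot of $\cT$ is among the first $\alpha$ of every set that contains it. Hence clique $\cC_k$ counts all robots of $\cT\cap\cC_k$, and uses at least $|\cT\cap\cC_k|$ baits. These robots come first in the clique, so they are all baits. For $j\in\cG$ and $i\in\cT$ we thus have $f(s_j)\le m_j\le m_i=f(s_i)$. This is (P1), which gives~\eqref{eq:rank}.

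With prior knowledge, apply the ranking argument of Appendix~A inside $\cC_k$, with $\min(\alpha_k,|\cC_k|)$ in place of $\alpha$. It gives $w(\cG\cap\cC_k)\le w(\cW\cap\cC_k)$, and summing over $k$ gives~\eqref{eq:rank}. The comparison with $f^\star$ is the last step of Appendix~A.
\end{proof}

\subsection{Example for Remark~\ref{rem:prior}}

Let $\alpha=10$, and let $f$ count covered targets. Take ten isolated robots with $\alpha_k=1$, each having one action that covers one private target. Add ten two-robot cliques with $\alpha_k=0$, so that $\sum_k\alpha_k=\alpha$. In the $k$-th of these cliques, one robot has the single action $a_k$, and the other has actions $b_k$ and $c_k$. Actions $a_k$ and $b_k$ share $900$ targets that no other action covers, and each has $100$ private targets. All the $c_k$ share $90$ further targets, and each has $10$ private targets. Then $\nu_f=0.9$.

With suitable tie-breaking, each of these cliques selects $a_k$ and then $c_k$. Deleting the ten actions $a_k$ leaves $200$ covered targets. If the cliques select $a_k$ and $b_k$ instead, ten deletions disable at most five of them completely, so $f^\star\ge5000$. The ratio is at most $0.04$, whereas $(1-\nu_f)/2=0.05$.

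\end{document}
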